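\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\Qbb}{\mathbb Q}
\newcommand{\calL}{\mathcal L}
\newcommand{\cp}{\operatorname{cap}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\TEK}{T^{\rm EK}_\eps}
\newcommand{\sj}{\mathsf j}
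\newcommand{\sJ}{\mathsf J_\eps}
\newcommand{\vb}{\mathsf b}

\title{The Smallest Targets for the Eyring--Kramers Law of the\\
Third-Order Langevin Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Zhu proved an Eyring--Kramers law for the time that the third-order
Langevin diffusion in a double well on $\R^d$ needs to reach a phase-space
ball whose radius is the temperature $\eps$. They also showed that it is
faster than the underdamped diffusion. We determine how far the target can be
shrunk in both statements. Under their assumptions, the mean time to reach any
non-empty open subset of that ball is asymptotically the Eyring--Kramers time
plus a capture time, given by a capacity for iterated integrals of Brownian
motion. For a ball of radius $\rho$ we compute the capture time with its exact
constant. It is proportional to $\rho^{-5/3}$ if $d=1$, to
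$\rho^{-4}\log(\eps/\rho^2)$ if $d=2$, and to $\rho^{2-3d}$ if $d\ge3$. This
gives a necessary and sufficient condition on the radius for the
Eyring--Kramers law. On a common position--momentum ball of radius
$e^{-a/\eps}$, the third-order diffusion is faster than the underdamped one if
$(2d-1)a$ is below the smaller barrier height, and exponentially slower if it
is above. The capture asymptotics hold for Langevin diffusions of every order
$n\ge2$ in smooth confining potentials, at any point at fixed temperature and
uniformly in low temperature at critical points.
\end{abstract}

\tableofcontents

\section{Introduction}

Langevin diffusions are used to sample a Gibbs measure proportional to
$e^{-U(\theta)/\eps}d\theta$ on $\R^d$ and, when the temperature $\eps$ is
low, to search for minima of $U$. If $U$ has two wells, passages between them
are rare, and an Eyring--Kramers law gives the mean passage time up to a factor
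$1+o(1)$. Such a law was proved for the overdamped diffusion in \cite{BEGK04}
and for the underdamped diffusion by Lee, Ramil and Seo \cite{LRS26}. Spectral
versions for a large class of hypoelliptic generators appear in \cite{BLM25}.

Building on \cite{HLWZ26}, Wang and Zhu \cite{WZ26} treated the
\emph{third-order Langevin diffusion} of \cite{MMWBJ21},
\begin{equation}\label{eq:third}
\begin{cases}
d\theta_t=p_t\,dt,\\
dp_t=-L^{-1}\nabla U(\theta_t)\,dt+\gamma r_t\,dt,\\
dr_t=-\gamma p_t\,dt-\gamma r_t\,dt+\varsigma\,dB_t,
\end{cases}
\qquad \varsigma:=\sqrt{2\gamma\eps/L}.
\end{equation}
Let $m,s$ be the minima of $U$, let $\sigma$ be the saddle between them, and
put $x_m=(m,0,0)$ and $x_s=(s,0,0)$. They proved that the mean time needed to
go from $x_m$ to the ball $B(x_s,\eps)$ is asymptotic to
\[
\TEK=\frac{2\pi}{\mu_3}
\sqrt{\frac{-\det\nabla^2U(\sigma)}{\det\nabla^2U(m)}}\;
e^{(U(\sigma)-U(m))/\eps},
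\]
where $\mu_3$ is the unstable rate at the saddle. They also showed that
$\mu_3$ exceeds the underdamped rate $\mu_2$, so that the third-order
diffusion arrives sooner.

The target $B(x_s,\eps)$ is much smaller than the thermal scale $\sqrt\eps$,
yet it leaves no trace in $\TEK$. This cannot persist for arbitrarily small
targets, because a process that has entered the well must still find the
target. We compute the cost of that search. Write $\pi_\eps$ for the invariant
density. Under the assumptions of \cite{WZ26}, uniformly in $0<\rho\le\eps$,
\begin{equation}\label{eq:intro}
\E_{x_m}\bigl[\tau_{B(x_s,\rho)}\bigr]
=[1+o(1)]\left(\TEK+\frac1{\pi_\eps(x_s)\,\mathsf c_\eps(\rho)}\right),
\end{equation}
where
\[
\mathsf c_\eps(\rho)=
\begin{cases}
\dfrac{6^{4/3}\pi}{10\sqrt3\,\Gamma(4/3)}\,
\gamma^{1/3}\varsigma^{4/3}\rho^{5/3},&d=1,\\[3mm]
\dfrac{3\pi^3}{2}\,\dfrac{\varsigma^2\rho^4}{\log(\eps/\rho^2)},&d=2,\\[3mm]
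\dfrac{(d-2)\pi^{3d/2}}{\Gamma(3d/2)}\,\varsigma^2\rho^{3d-2},&d\ge3.
\end{cases}
\]
Thus the radius $\eps$ can be lowered to an explicit exponentially small
threshold, and no further.

For elliptic diffusions, the time needed to find a small target is the subject
of narrow escape and narrow capture theory; see the survey \cite{HS14}, and
\cite{DPR03} for Brownian motion on compact manifolds. The principle that this
time is the reciprocal of density times capacity is classical
\cite{Spi64,Ald89}. For Kolmogorov-type operators, potential theory has been
used to characterize regular boundary points \cite{KLT18}. We know of no
earlier sharp asymptotic for the capacity or the mean hitting time of a small
Euclidean phase-space ball, even for the underdamped diffusion. The target has
radius $\eps$ in \cite{LRS26,WZ26} and a fixed radius in \cite{HLWZ26}. The
later study \cite{WZ26b} of third-order dynamics concerns simulated annealing.

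\subsubsection*{Reduction strategy}
We use the position and its time derivatives as coordinates. Near a critical
point, the diffusion is then a perturbation of Brownian motion and its iterated
integrals. We cut the path into cycles around the target, following Khasminskii
\cite{Kha12}. A Harnack inequality shows that the mean hitting time is the
reciprocal of the stationary frequency of the cycles that meet the target. This
frequency is a local quantity, and time reversal identifies it with a capacity.
The rest of the landscape enters only through the normalization of $\pi_\eps$.

\subsubsection*{Contributions}
\begin{itemize}
\item For the double wells of \cite{WZ26}, we extend \eqref{eq:intro} to every
non-empty open subset of $B(x_s,\eps)$, for both the third-order and the
underdamped diffusion (Theorem~\ref{thm:main}). We deduce the critical radius
and the critical volume for the Eyring--Kramers law
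(Corollary~\ref{cor:critical}).
\item In the same setting, we find the exponential precision at which the
third-order diffusion loses its advantage on a target that constrains only
$\theta$ and $p$ (Theorem~\ref{thm:reversal}).
\item For Langevin diffusions of every order $n\ge2$ in a smooth confining
potential, we prove a narrow capture law (Theorem~\ref{thm:capture}) and
compute its constant for Euclidean balls (Theorem~\ref{thm:ball}).
\end{itemize}

\subsubsection*{Technical novelty relative to the elliptic case}
For an elliptic diffusion, one magnifies a small ball to a fixed ball. Here the
natural dilations are anisotropic, a Euclidean ball degenerates under them, and
the limit depends on $d$. If $d\ge3$, the process sees the Newtonian capacities
of the slices of the ball. If $d=2$, it sees only the volume of a projection.
If $d=1$, at an equilibrium it sees the Riesz capacities of the chords of that
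projection. The last case reflects the known fact that integrated Brownian
motion, observed at the zeros of its velocity, is a stable process of index
$1/3$ \cite{BY87}.

There is also no lower bound on the size of our targets. Moment bounds on a
Girsanov density would therefore lose the constant, and we use a pathwise bound
instead.

\subsubsection*{Organization}
Section~\ref{sec:main} contains the setting and the results. Capacities are
computed in Section~\ref{sec:capacity}, and hitting times in
Section~\ref{sec:capture}. Section~\ref{sec:example} works out an example, and
Section~\ref{sec:conclusion} sums up. Appendix~\ref{app:local} proves the local
estimates used in Section~\ref{sec:capture}.

\section{Setting, Main Results, and Capacity Framework}\label{sec:main}

\subsection{Assumptions}

Fix $n\ge2$, $d\ge1$ and $L,\gamma>0$, and let $\varsigma$ be as in
\eqref{eq:third}. The Langevin diffusion $Z$ of order $n$ has state
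$z=(z_1,\dots,z_n)\in(\R^d)^n$, with $z_1=\theta$ and $z_2=p$. For $n\ge3$ it
solves \cite{DGIYZ25}
\begin{equation}\label{eq:sde}
\begin{aligned}
dz_1&=z_2\,dt,&
dz_2&=\bigl(-L^{-1}\nabla U(z_1)+\gamma z_3\bigr)dt,\\
dz_k&=\gamma(z_{k+1}-z_{k-1})\,dt\quad(3\le k<n),\qquad&
dz_n&=-\gamma(z_{n-1}+z_n)\,dt+\varsigma\,dB_t .
\end{aligned}
\end{equation}
For $n=2$ it is the underdamped diffusion, with $dz_1=z_2\,dt$ and
$dz_2=-(L^{-1}\nabla U(z_1)+\gamma z_2)\,dt+\varsigma\,dB_t$.

\begin{assumption}[Confinement]\label{ass:conf}
The function $U\in C^\infty(\R^d)$ has compact sublevel sets,
$e^{-U/\eps_0}$ is integrable, and $0<\eps\le\eps_0$. The point $s$ is a
critical point of $U$.
\end{assumption}

The next assumption restates Assumptions~2.1 and~2.2 of \cite{WZ26}. It implies
Assumption~\ref{ass:conf}.

\begin{assumption}[Double well]\label{ass:dw}
The function $U\ge0$ is a smooth Morse function whose only local minima are $m$
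and $s$. The minimax height of paths from $m$ to $s$ is attained at a unique
saddle $\sigma$ of index one, and $U(\sigma)>\max\{U(m),U(s)\}$. For $i=m,s$,
the component of $\{U<U(\sigma)\}$ that contains $i$ has no other critical
point, and $\sigma$ is the only critical point on its boundary. All derivatives
of $U$ grow at most polynomially, and for some $\beta>0$, as
$|\theta|\to\infty$,
\[
\liminf\frac{\theta\cdot\nabla U}{|\theta|^2+U}>0,\qquad
\liminf\bigl(|\nabla U|-\beta\operatorname{tr}\nabla^2U\bigr)>0,\qquad
\frac{|\nabla U|^2}{(1+U)(1+\theta\cdot\nabla U)}\to0 .
\]
\end{assumption}

\subsection{Notation and Conventions}\label{sec:notation}

We write $x_i=(i,0,\dots,0)$ for $i=m,s$. The set $B(x,\rho)$ is an open
Euclidean ball, $|S|$ is the volume of $S$, and $\tau_S$ is its hitting time.
The relation $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that $f/g$ lies
between positive constants. Constants $c,C$ do not depend on $\eps$ or on the
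size of the target.

Let $\calL$ be the generator of $Z$, and set
\[
H(z)=U(z_1)+\frac L2\sum_{k\ge2}|z_k|^2,\qquad
\pi_\eps(z)=\mathcal Z_\eps^{-1}e^{-H(z)/\eps},\qquad
\Theta z=(z_1,-z_2,z_3,-z_4,\dots).
\]
We use three standard facts. The process does not explode, because
$\calL H\le\gamma d\eps$. The probability density $\pi_\eps$ is invariant. In
the stationary state, $(\Theta Z_{t-u})_{u\le t}$ has the law of
$(Z_u)_{u\le t}$.

\emph{Jet coordinates.} Put $\sj_k=\calL^{k-1}(z_1-s)$ for $1\le k\le n$. Thus
$\sj_k(Z_t)$ is the time derivative of $\theta_t-s$ of order $k-1$. Let
$\kappa_1=1$ and $\kappa_k=\gamma^{k-2}$ for $k\ge2$. By induction,
\begin{equation}\label{eq:jet}
\sj_k(z)=\kappa_kz_k+\text{a smooth function of }(z_1,\dots,z_{k-2}).
\end{equation}
Hence $\sj=(\sj_1,\dots,\sj_n)$ is a diffeomorphism of $\R^{nd}$ with constant
Jacobian determinant. It does not depend on $\eps$, commutes with $\Theta$, and
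vanishes at $x_s$. We set
\[
\sJ=\frac{\sj}{\kappa_n\varsigma},\qquad
\det D\sJ=\frac{(\kappa_1\cdots\kappa_n)^d}{(\kappa_n\varsigma)^{nd}} .
\]
For $n=3$, $\sj(z)=(\theta-s,\;p,\;\gamma r-L^{-1}\nabla U(\theta))$.

\emph{The Kolmogorov chain.} Let $\Qbb_y$ be the law of the solution of
\[
dX_k=X_{k+1}\,dt\quad(k<n),\qquad dX_n=dB_t,\qquad X(0)=y .
\]
Lebesgue measure is invariant for $X$, and $\int\Qbb_y\,dy$ has the reversal
property above. Put $N=n^2d$. The transition density of $X$ is Gaussian and is
at most $Ct^{-N/2}$.

\begin{definition}[Capacity]\label{def:cap}
For a bounded open set $A\subset\R^{nd}$, let
\[
\Lambda_A(t)=\int\Qbb_y(\tau_A<t)\,dy,\qquad
\cp(A)=\lim_{t\to\infty}\frac{\Lambda_A(t)}t=\inf_{t>0}\frac{\Lambda_A(t)}t .
\]
The limit exists because $\Lambda_A$ is finite, non-decreasing and subadditive.
For a bounded open set $S$ in the original coordinates, let
$\cp_\eps(S)=\cp(\sJ S)/\det D\sJ$.
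\end{definition}

Under Assumption~\ref{ass:dw}, let $-\lambda_\sigma$ be the negative eigenvalue
of $\nabla^2U(\sigma)$. Define $\mu_2,\mu_3>0$ by
\[
\mu_2(\mu_2+\gamma)=\frac{\lambda_\sigma}L
=\mu_3\Bigl(\mu_3+\frac{\gamma^2}{\mu_3+\gamma}\Bigr).
\]
For $n\in\{2,3\}$, set
\[
\TEK=\frac{2\pi}{\mu_n}
\sqrt{\frac{-\det\nabla^2U(\sigma)}{\det\nabla^2U(m)}}\;
e^{(U(\sigma)-U(m))/\eps},\qquad
\Delta=U(\sigma)-\max\{U(m),U(s)\}.
\]
A family of targets $(S_\eps)$ \emph{obeys the Eyring--Kramers law} if
$\E_{x_m}[\tau_{S_\eps}]\sim\TEK$ as $\eps\downarrow0$.

\subsection{Main Results}

\begin{theorem}[Eyring--Kramers law with a capture term]\label{thm:main}
Let $n\in\{2,3\}$ and let Assumption~\ref{ass:dw} hold. As $\eps\downarrow0$,
uniformly over all non-empty open sets $S\subset B(x_s,\eps)$,
\[
\E_{x_m}[\tau_S]=[1+o(1)]
\left(\TEK+\frac1{\pi_\eps(x_s)\cp_\eps(S)}\right).
\]
\end{theorem}

\begin{proof}
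See Subsection~\ref{sec:proof-main}.
\end{proof}

The second result evaluates the capacity of a ball. Define
\[
C_n=\frac{6^{1/3}\pi^{(n-1)/2}\,\Gamma(5/6)}
{2\sqrt3\,\Gamma(4/3)\,\Gamma(n/2+1/3)} .
\]

\begin{theorem}[Capacity of a small ball]\label{thm:ball}
Let $n\ge2$ and let Assumption~\ref{ass:conf} hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item As $\rho/\sqrt\eps\to0$, uniformly in $\eps\le\eps_0$,
\begin{equation}\label{eq:ball}
\cp_\eps\bigl(B(x_s,\rho)\bigr)\sim
\begin{cases}
C_n(\kappa_n/\kappa_{n-1})^{1/3}\,\varsigma^{4/3}\rho^{\,n-4/3},&d=1,\\[2mm]
\dfrac{3\pi^n}{(n-1)!}\,\dfrac{\varsigma^2\rho^{2n-2}}{\log(\eps/\rho^2)},&d=2,\\[3mm]
\dfrac{(d-2)\pi^{nd/2}}{\Gamma(nd/2)}\,\varsigma^2\rho^{\,nd-2},&d\ge3 .
\end{cases}
\end{equation}
\item Fix $\eps$ and $x\in\R^{nd}$, let $b$ be the drift of
$(z_1,\dots,z_{n-1})$ at $x$, and let $\rho\to0$. If $b=0$ or $d\ge3$, then
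\eqref{eq:ball} holds for $B(x,\rho)$. If $b\ne0$ and $d=2$, it holds with
$4\pi^n$ in place of $3\pi^n$. If $b\ne0$ and $d=1$, then
\[
\cp_\eps\bigl(B(x,\rho)\bigr)\sim
\frac{4\pi^{(n-3)/2}\,\Gamma(5/4)}{\Gamma(n/2+1/4)}\,
\varsigma\,|b|^{1/2}\rho^{\,n-3/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Subsection~\ref{sec:proof-ball}.
\end{proof}

\begin{remark}
For $d\ge3$, the degeneracy of the noise costs exactly the factor
$(d-2)/(nd-2)$ relative to a Brownian motion of amplitude $\varsigma$ in all
$nd$ coordinates. For $d=1$ it changes the exponent, and equilibria are
exceptional. In the third-order case the exponent is $5/3$ at $x_s$, but $3/2$
at a generic point.
\end{remark}

Let $q=q_{n,d}$ equal $n-4/3$ if $d=1$ and $nd-2$ if $d\ge2$. Define
\[
\rho_c(\eps)=
\begin{cases}
\eps^{1/2}e^{-\Delta/(q\eps)},&d\ne2,\\
\eps^{1/2-1/q}e^{-\Delta/(q\eps)},&d=2,
\end{cases}
\qquad
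v_c(\eps)=\eps^{nd/2}\exp\Bigl(-\frac N{N-2}\,\frac\Delta\eps\Bigr).
\]

\begin{corollary}[Critical radius and critical volume]\label{cor:critical}
Let $n\in\{2,3\}$ and let Assumption~\ref{ass:dw} hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $0<\rho_\eps\le\eps$. The balls $B(x_s,\rho_\eps)$ obey the
Eyring--Kramers law if and only if $\rho_\eps/\rho_c(\eps)\to\infty$.
\item Open sets $S_\eps\subset B(x_s,\eps)$ of any shape obey the law if
$|S_\eps|/v_c(\eps)\to\infty$. For every $M>0$ there are open sets
$S_\eps\subset B(x_s,\eps)$, with $|S_\eps|=Mv_c(\eps)$ for small $\eps$, that
do not obey it.
\end{enumerate}
\end{corollary}

\begin{proof}
See Subsection~\ref{sec:proof-main}.
\end{proof}

The critical radius is exponentially larger for $n=3$ than for $n=2$. However,
the third-order ball constrains $d$ more coordinates. For a fair comparison we
give both processes the same task and leave $r$ free.

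\begin{theorem}[Range of the third-order advantage]\label{thm:reversal}
Let Assumption~\ref{ass:dw} hold and fix $a>0$. For $n\in\{2,3\}$, let
$T^{(n)}_\eps$ be the mean time at which the diffusion of order $n$, started at
$x_m$, first satisfies $|(\theta-s,p)|<e^{-a/\eps}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $(2d-1)a<\Delta$, then
$\limsup_{\eps\downarrow0}T^{(3)}_\eps/T^{(2)}_\eps\le\mu_2/\mu_3<1$.
\item If $(2d-1)a>\Delta$, then
\[
\liminf_{\eps\downarrow0}\eps\log\frac{T^{(3)}_\eps}{T^{(2)}_\eps}
\ge(2d-1)a-\max\{\Delta,\;q_{2,d}\,a\}>0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Subsection~\ref{sec:proof-reversal}.
\end{proof}

The hitting-time statements rest on the following theorem. It needs no
double-well structure, and the critical point may be degenerate.

\begin{theorem}[Narrow capture law]\label{thm:capture}
Let $n\ge2$, let Assumption~\ref{ass:conf} hold, and fix $R\ge1$. As
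$\rho/\sqrt\eps\to0$,
\[
\E_z[\tau_S]=\frac{1+o(1)}{\pi_\eps(x)\cp_\eps(S)},
\]
uniformly over $\eps\le\eps_0$, over $x$ with $|x-x_s|\le R\sqrt\eps$, over $z$
with $R^{-1}\sqrt\eps\le|z-x|\le R\sqrt\eps$, and over non-empty open sets
$S\subset B(x,\rho)$. At fixed temperature, it therefore applies to every pair
$z\ne x$.
\end{theorem}

\begin{proof}
See Subsection~\ref{sec:proof-capture}.
\end{proof}

\subsection{Imported Results}

The first input is not used in Theorems~\ref{thm:ball} and~\ref{thm:capture}.

\begin{proposition}[Eyring--Kramers laws]\label{prop:EK}
Under Assumption~\ref{ass:dw}, the balls $B(x_s,\eps)$ obey the Eyring--Kramers
law for $n=3$, and the balls $B(x_s,\eps/L)$ obey it for $n=2$. Moreover,
$\mu_3>\mu_2$.
\end{proposition}

The case $n=3$ and the inequality are \cite[Theorem~2.7 and Remark~2.9]{WZ26}.
The case $n=2$ is \cite[Theorem~2.6]{LRS26} for the potential $U/L$ at
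temperature $\eps/L$.

The second input concerns the mean volume
$V(F,T)=\E\,|\bigcup_{u\le T}(F-B_u)|$ of the Wiener sausage of a non-empty
bounded open convex set $F\subset\R^d$. By \cite{Spi64}, as $T\to\infty$,
\begin{equation}\label{eq:sausage}
V(F,T)\sim\frac{2\pi T}{\log T}\quad(d=2),\qquad
V(F,T)\sim T\cp_{\rm Br}(F)\quad(d\ge3).
\end{equation}
Here $\cp_{\rm Br}$ is the Newtonian capacity, normalized so that a ball of
radius $a$ has capacity $2\pi^{d/2}a^{d-2}/\Gamma(d/2-1)$.

The third input is the classical formula for the Riesz equilibrium measure of
an interval \cite{PS31}:
\begin{equation}\label{eq:riesz}
\int_{-1}^1|v-v'|^{-2/3}(1-v'^2)^{-1/6}\,dv'=2\pi,\qquad|v|\le1 .
\end{equation}

\section{Small-Target Capacity Asymptotics}\label{sec:capacity}

\subsection{Finite-Time Reduction}

The capacity can be read off in finite time once late returns are unlikely. For
$h>0$, set
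\[
\omega_A(h)=\sup_{y\in\overline A}
\Qbb_y\bigl(X(u)\in A\text{ for some }u\ge h\bigr).
\]

\begin{lemma}[Basic capacity bounds]\label{lem:basic}
Let $A$ be non-empty, bounded and open. For all $t,h>0$,
\begin{equation}\label{eq:sandwich}
\frac{(1-\omega_A(h))\Lambda_A(t)}{t+h}\le\cp(A)\le\frac{\Lambda_A(t)}t .
\end{equation}
Moreover,
\begin{equation}\label{eq:occupation}
\cp(A)\ge
\frac{|A|}{\sup_{y\in\overline A}\int_0^\infty\Qbb_y(X(u)\in A)\,du}
\ge c\,|A|^{1-2/N}.
\end{equation}
The dilations
$\mathsf D_\lambda y=(\lambda^{2n-1}y_1,\dots,\lambda^3y_{n-1},\lambda y_n)$
multiply volume by $\lambda^N$ and capacity by $\lambda^{N-2}$.
\end{lemma}

\begin{proof}
The upper bound in \eqref{eq:sandwich} is part of Definition~\ref{def:cap}. For
$i\ge0$, consider the event that $A$ is visited during $[i(t+h),i(t+h)+t]$ but
not from time $(i+1)(t+h)$ on. These events are disjoint. By stationarity and
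the strong Markov property, each has measure at least
$(1-\omega_A(h))\Lambda_A(t)$ under $\int\Qbb_y\,dy$. Hence
$\Lambda_A(k(t+h))\ge k(1-\omega_A(h))\Lambda_A(t)$, and we let $k\to\infty$.

Under $\int\Qbb_y\,dy$, the time spent in $A$ during $[0,t]$ has integral
$t|A|$. By the strong Markov property, this is at most $\Lambda_A(t)$ times the
supremum in \eqref{eq:occupation}. That supremum is at most
$\int_0^\infty\min\{1,C|A|u^{-N/2}\}\,du\le C|A|^{2/N}$. The last assertion is
Brownian scaling.
\end{proof}

\begin{lemma}[Late visits]\label{lem:late}
Let $|y^*|\le R$, $0<\eta\le1$ and $h>0$. From any starting point, the
probability that $X$ visits $B(y^*,\eta)$ from time $h$ on is at most
$C_R\,\eta^{1/2}/h$. If $y_n^*=0$, it is at most $C\eta^{2/3}/h$.
\end{lemma}

\begin{proof}
Let $v,w$ be the first coordinates of $X_{n-1},X_n$, and let $v^*,w^*$ be those
of $y^*_{n-1},y_n^*$. The pair $(v_u,w_u)$ has a density bounded by $Cu^{-2}$.
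Let $\delta\le1$, and let $M$ be the oscillation of $w$ on $[u,u+\delta]$,
which is independent of $(v_u,w_u)$. A visit during this interval forces
\[
|w_u-w^*|\le\eta+M,\qquad|v_u-v^*|\le\eta+\delta(|w^*|+\eta+M).
\]
So it has probability at most
$Cu^{-2}(\eta+\delta^{1/2})(\eta+\delta|w^*|+\delta^{3/2})$. If $h\ge\delta$,
the sum of $u^{-2}$ over $u=h,h+\delta,\dots$ is at most $2/(h\delta)$. Take
$\delta=\eta$ in general and $\delta=\eta^{2/3}$ if $y_n^*=0$. If $h<\delta$,
the claimed bounds are trivial.
\end{proof}

\subsection{Capacity of a Segment}

The next lemma supplies the constant for $d=1$.

\begin{lemma}[Segment at zero velocity]\label{lem:segment}
Let $w$ be a linear Brownian motion started at $w_0$, and let
$v_t=v_0+\int_0^tw_u\,du$. For a bounded open interval $I$, put
\[
\Lambda^{\rm seg}_I(T)=\iint
\Pbb\bigl(w_u=0\text{ and }v_u\in I\text{ for some }u<T\bigr)\,dv_0\,dw_0 .
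\]
Then $\Lambda_I^{\rm seg}(T)/T\to C_2\,(|I|/2)^{2/3}$ as $T\to\infty$.
\end{lemma}

\begin{proof}
By translation and scaling we may take $I=(-1,1)$. Let $\mathsf p_u$ be the
transition density of $(v,w)$. Then
\[
\mathsf p_u\bigl((v,0),(v',0)\bigr)=\frac{\sqrt3}{\pi u^2}e^{-6(v-v')^2/u^3},
\qquad
\int_0^\infty\mathsf p_u\bigl((v,0),(v',0)\bigr)du=\frac{g_0}{|v-v'|^{2/3}},
\]
where $g_0=\sqrt3\,\Gamma(4/3)/(6^{1/3}\pi)$. Let
$e(v)=(2\pi g_0)^{-1}(1-v^2)^{-1/6}\mathbf 1_I(v)$. A beta integral gives
\[
\int e(v)\,dv=\frac{\sqrt\pi\,\Gamma(5/6)}{2\pi g_0\,\Gamma(4/3)}=C_2 .
\]
Let $\mathsf l$ be the local time of $w$ at $0$, normalized as an occupation
density, and let $F_t=\int_0^te(v_u)\,d\mathsf l_u$. The occupation formula
gives
\[
\E_{(v_0,w_0)}[F_t]=\int_0^t\!\!\int
\mathsf p_u\bigl((v_0,w_0),(v',0)\bigr)e(v')\,dv'\,du .
\]
Hence $\iint\E_{(v_0,w_0)}[F_t]\,dv_0\,dw_0=C_2t$. By \eqref{eq:riesz} and the
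bound $\mathsf p_u\le Cu^{-2}$, we also have
\[
1-C/h\le\E_{(v,0)}[F_h]\le1,\qquad|v|\le1,\quad h>0 .
\]
The process $F$ vanishes until $I\times\{0\}$ is hit. The strong Markov property
at that time gives
\[
C_2T\le\Lambda_I^{\rm seg}(T),\qquad
(1-C/h)\,\Lambda_I^{\rm seg}(T)\le C_2(T+h).
\]
Take $h=\sqrt T$.
\end{proof}

\subsection{Small Convex Targets}

Write $y=(y',y_n)$ with $y'\in\R^{(n-1)d}$. Let $K\subset\R^{nd}$ be a bounded
open convex set containing $0$. Denote its projection on the $y'$-space by
$K'$, and its slice above $y'$ by $K_{y'}\subset\R^d$. Fix $y^*$, and let
$\vb=(y_2^*,\dots,y_n^*)$ be the velocity of $X'$ at $y^*$. The time that $X'$
needs to move a distance $\eta$ from $y^*$ is of order
\[
t_\eta=\eta^{2/3}\quad\text{if }\vb=0,\qquad
t_\eta=\eta\quad\text{if }\vb\ne0 .
\]

\begin{proposition}[Slices, projections and chords]\label{prop:convex}
Let $A_\eta=y^*+\eta K$. As $\eta\to0$,
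\[
\cp(A_\eta)\sim
\begin{cases}
\displaystyle\eta^{nd-2}\int_{K'}\cp_{\rm Br}(K_{y'})\,dy',&d\ge3,\\[3mm]
2\pi|K'|\,\eta^{2n-2}/\log(t_\eta/\eta^2),&d=2,\\[2mm]
\displaystyle C_2\,\eta^{n-4/3}\int_{\R^{n-2}}(|I_x|/2)^{2/3}\,dx,
&d=1,\ \vb=0,\\[3mm]
\displaystyle(8|\vb|/\pi)^{1/2}\,\eta^{n-3/2}\int_{\vb^\perp}l_x^{1/2}\,dx,
&d=1,\ \vb\ne0 .
\end{cases}
\]
Here $I_x=\{v:(x,v)\in K'\}$, and $l_x$ is the length of $K'\cap(x+\R\vb)$. For
$n=2$ the last two integrals reduce to a single value.
\end{proposition}

\begin{proof}
\emph{Step 1: returns.} We claim that
\begin{equation}\label{eq:returns}
\lim_{T\to\infty}\limsup_{\eta\to0}\omega_{A_\eta}(Tt_\eta)=0 .
\end{equation}
For $\vb=0$ this follows from Lemma~\ref{lem:late}. Let $\vb\ne0$. With
probability tending to one, a path started in $\overline{A_\eta}$ stays within
$|\vb|/2$ of $y^*$ until time $\eta^{1/4}$. Meanwhile $\vb\cdot X'$ grows at
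rate at least $|\vb|^2/2$, so for large $T$ there is no visit during
$[T\eta,\eta^{1/4}]$. Later visits have probability $O(\eta^{1/4})$ by
Lemma~\ref{lem:late}.

\emph{Step 2: a pathwise bound.} Let $t\le1$ and $M_t=\sup_{u\le t}|B_u|$.
Suppose that each of $X'$ and $X_n$ comes within $C\eta$ of the corresponding
part of $y^*$ at some time in $[0,t]$. By Gr\"onwall's inequality, for all
$u\le t$,
\begin{equation}\label{eq:pathwise}
\begin{gathered}
|X_n(u)-y_n^*|\le C(\eta+M_t),\qquad
|X'(u)-(y^*)'|\le C(\eta+t|\vb|+tM_t),\\
|X'(u)-X'(0)|\le Ct(|\vb|+\eta+M_t).
\end{gathered}
\end{equation}
In particular, given $B$, the first line confines $X(0)$ to a box.

\emph{Step 3: the case $d\ge2$.} Put $\lambda=\log(1/\eta)$,
$t=t_\eta/\lambda$ and $h=t_\eta/\lambda^2$. By the box bound, the event
$\{M_t>\lambda\sqrt t\}$ contributes $O(e^{-c\lambda^2})$ to each integral
below. This is smaller than every power of $\eta$. Off that event, the last
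bound in \eqref{eq:pathwise} is $o(\eta)$.

Fix $\delta\in(0,1)$. For small $\eta$, and off the exceptional event, it
follows that $\{\tau_{A_\eta}<t\}$ lies between the two events
\[
\bigl\{(X'(0),X_n(u))\in y^*+(1\pm\delta)\eta K\text{ for some }u<t\bigr\}.
\]
With $\eta_\pm=(1\pm\delta)\eta$, their measures under $\int\Qbb_y\,dy$ are
\[
\eta_\pm^{nd}\int_{K'}V\bigl(K_{y'},t/\eta_\pm^2\bigr)\,dy' .
\]
We have $t/\eta^2\to\infty$ and $\log(t/\eta^2)\sim\log(t_\eta/\eta^2)$. All
slices lie in one fixed ball. So \eqref{eq:sausage} and dominated convergence,
followed by $\delta\to0$, show that $\Lambda_{A_\eta}(t)/t$ has the asserted
asymptotics.

Since $h/t\to0$, by \eqref{eq:sandwich} it remains to prove that
$\omega_{A_\eta}(h)\to0$. Visits after time $\lambda t_\eta$ are negligible by
\eqref{eq:returns}. The first two coordinates of $X_n$ form a planar Brownian
motion, with density at most $C/u$ at time $u$. By \eqref{eq:sausage}, for
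$u\ge h$ it meets a given disc of radius $C\eta$ during $[u,2u]$ with
probability at most $C/\log(u/\eta^2)\le C/\lambda$. The interval
$[h,\lambda t_\eta]$ is covered by $O(\log\lambda)$ such intervals, so
$\omega_{A_\eta}(h)\to0$.

\emph{Step 4: the limit problem for $d=1$.} Fix $T$ and rescale by
\[
X'(t_\eta u)=(y^*)'+\eta\,\xi_u,\qquad
X_n(t_\eta u)=y_n^*+\sqrt{t_\eta}\,w_u,\qquad0\le u\le T .
\]
Then $w$ is a standard Brownian motion. A visit to $A_\eta$ means that
$(\xi_u,w_u/\eta')\in K$, where $\eta'=\eta/\sqrt{t_\eta}\to0$. For fixed
$\xi_0$ and a fixed path $w$, the path $\xi$ converges uniformly to
\[
\bar\xi_u=\xi_0+\Bigl(0,\dots,0,\int_0^uw\Bigr)\quad\text{if }\vb=0,\qquad
\bar\xi_u=\xi_0+u\vb\quad\text{if }\vb\ne0 .
\]
Let $\mathcal H(K')$ be the event that $w_u=0$ and $\bar\xi_u\in K'$ for some
$u<T$. Let $\bar\Lambda_{K'}(T)$ be its measure under
$d\xi_0\,dw_0\otimes\Pbb$.

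A continuous function has countably many local extreme values. Hence, outside a
null set, $w_0w_T\ne0$ and $w$ takes both signs near each of its zeros. Suppose
that $\mathcal H(K')$ occurs at time $u_0$, and choose $w^*$ with
$(\bar\xi_{u_0},w^*)\in K$. For small $\eta$, we have $(\xi_u,w^*)\in K$ on a
fixed neighborhood of $u_0$, and $w$ takes the value $\eta'w^*$ there. So
$A_\eta$ is visited. Conversely, if $A_\eta$ is visited along a sequence
$\eta\to0$, compactness shows that $\mathcal H((1+\delta)K')$ occurs for every
$\delta>0$.

By \eqref{eq:pathwise}, a visit requires
$|\xi_0|+|w_0|\le C_T(1+\sup_{u\le T}|w_u-w_0|)$, a set of finite measure.
Fatou's lemma, applied in both directions, shows that all limit points of
\[
\frac{\Lambda_{A_\eta}(Tt_\eta)}{\eta^{n-1}\sqrt{t_\eta}}
\]
lie between $\bar\Lambda_{K'}(T)$ and $\bar\Lambda_{(1+\delta)K'}(T)$.

\emph{Step 5: evaluation.} We compute
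$\mathcal F(K',\vb)=\lim_{T\to\infty}\bar\Lambda_{K'}(T)/T$. If $\vb=0$, then
$\bar\Lambda_{K'}(T)=\int\Lambda^{\rm seg}_{I_x}(T)\,dx$.
Lemma~\ref{lem:segment} and dominated convergence give
$\mathcal F=C_2\int(|I_x|/2)^{2/3}dx$.

If $\vb\ne0$, the times $u\in[0,T)$ with $\bar\xi_u\in K'$ form an interval, of
length $l$ say. Integration over $w_0$ gives the mean range of Brownian motion
on that interval, which is $(8l/\pi)^{1/2}$. On the line $x+\R\vb$ we have
$l=l_x/|\vb|$ for a set of $\xi_0$ of length $T|\vb|+O(1)$, and
$0<l<l_x/|\vb|$ on a set of length $O(1)$. Therefore
$\mathcal F=(8|\vb|/\pi)^{1/2}\int_{\vb^\perp}l_x^{1/2}dx$.

In both cases $\mathcal F$ is homogeneous in $K'$. Apply \eqref{eq:sandwich}
with $t=Tt_\eta$ and $h=\sqrt T\,t_\eta$, and use \eqref{eq:returns}. Letting
$\eta\to0$, then $T\to\infty$, and then $\delta\to0$, we obtain
$\cp(A_\eta)\sim\eta^{n-1}t_\eta^{-1/2}\mathcal F(K',\vb)$.
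\end{proof}

\subsection{Euclidean Balls}\label{sec:proof-ball}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Let $\mathsf M=D\sj(x)$, $K=\mathsf MB(0,1)$, $y^*=\sJ(x)$ and
$\eta=\rho/(\kappa_n\varsigma)$. The set $\sJ B(x,\rho)$ lies between the two
sets $y^*+(1\pm C\rho)\eta K$, so Proposition~\ref{prop:convex} applies. For
$x=x_s$ we have $y^*=0$, and $K$ does not depend on $\eps$. This gives the
uniformity in (i).

The matrix $\mathsf M$ is block lower triangular with diagonal blocks
$\kappa_kI_d$. Let $\mathsf M'$ consist of its first $n-1$ block rows and
columns. Then $K'=\mathsf M'B(0,1)$ and $\vb=\mathsf M'b/(\kappa_n\varsigma)$.
The slice of $K$ above $\mathsf M'z'$ is a ball of radius
$\kappa_n(1-|z'|^2)^{1/2}$. We use
\[
\int_{B(0,1)\subset\R^k}(1-|x|^2)^\alpha dx
=\frac{\pi^{k/2}\,\Gamma(\alpha+1)}{\Gamma(\alpha+1+k/2)} .
\]
For $d\ge3$ and for $d=2$, respectively, this gives
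\[
\int_{K'}\cp_{\rm Br}(K_{y'})\,dy'
=\det\mathsf M'\;\kappa_n^{d-2}\,\frac{(d-2)\pi^{nd/2}}{\Gamma(nd/2)},
\qquad
|K'|=\det\mathsf M'\;\frac{\pi^{n-1}}{(n-1)!}.
\]
The ratio of $\log(t_\eta/\eta^2)$ to $\log(\eps/\rho^2)$ tends to $2/3$ if
$b=0$, and to $1/2$ otherwise.

For $d=1$ and $b=0$, the chords $I_x$ have half-length
$\kappa_{n-1}(1-z_1^2-\dots-z_{n-2}^2)^{1/2}$. Hence
\[
\mathcal F(K',0)=C_2\,\det\mathsf M'\;\kappa_{n-1}^{-1/3}\,
\frac{\pi^{(n-2)/2}\,\Gamma(4/3)}{\Gamma(n/2+1/3)}
=C_n\,\det\mathsf M'\;\kappa_{n-1}^{-1/3}.
\]
For $d=1$ and $b\ne0$, substitute $\xi_0=\mathsf M'\tilde\xi_0$ in the
definition of $\bar\Lambda_{K'}$. This gives
\[
\mathcal F(K',\vb)
=\det\mathsf M'\;\mathcal F\Bigl(B(0,1),\frac b{\kappa_n\varsigma}\Bigr)
=\det\mathsf M'\Bigl(\frac{|b|}{\kappa_n\varsigma}\Bigr)^{1/2}
\frac{4\pi^{(n-3)/2}\,\Gamma(5/4)}{\Gamma(n/2+1/4)} .
\]
In each case, division by
$\det D\sJ=\det\mathsf M'\,\kappa_n^d(\kappa_n\varsigma)^{-nd}$ yields the
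stated formula.
\end{proof}

\section{Capture Asymptotics and Proofs of the Main Theorems}\label{sec:capture}

\subsection{Local Estimates}

Let $Y=\sJ(Z)$, and let $\varpi=(\pi_\eps\circ\sJ^{-1})/\det D\sJ$ be its
invariant density. We write $\Pbb_y$ for the law of $Y$ started at $y$.

\begin{lemma}[Local estimates, uniform in the temperature]\label{lem:local}
Let Assumption~\ref{ass:conf} hold. The stationary process $Y$ is mixing, and
time averages converge almost surely from every starting point. Given
$R_0\ge1$, there are $R_1\ge R_0+2$ and $c,C>0$, independent of
$\eps\le\eps_0$, with the following properties. Here $D=\overline{B(0,R_0)}$,
and $\zeta$ is the exit time from $B(0,R_1)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item On paths stopped at a bounded stopping time $t\le\zeta$,
\[
\bigl|\log(d\Pbb_y/d\Qbb_y)\bigr|\le C\bigl(|Y_t-Y_0|+t\bigr).
\]
Also $|\nabla\log\varpi|\le C$ on $B(0,R_1)$.
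\item For $|y|\le R_1$ and $\delta\le1$, the probability of moving a distance
$\delta$ by time $t$ is at most $Ct/\delta^2$, under both $\Pbb_y$ and
$\Qbb_y$. Also $\Pbb_y(\zeta>t)\le Ce^{-ct}$.
\item For $y\in D$, we have $\Pbb_y(Y_1\in d\tilde y,\ \zeta>1)\ge c\,d\tilde y$
on $B(0,R_0+1)$.
\item For $y,\tilde y\in D$, we have
$\Pbb_y(Y_\zeta\in\cdot)\le C\,\Pbb_{\tilde y}(Y_\zeta\in\cdot)$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\subsection{The Narrow Capture Law}\label{sec:proof-capture}

\begin{proof}[Proof of Theorem~\ref{thm:capture}]
Put $y^*=\sJ(x)$, $A=\sJ S$ and $\tau=\tau_A$. The map $\sj$ is bi-Lipschitz on
bounded sets. Hence $A\subset B(y^*,\eta)$ with $\eta=C\rho/\sqrt\eps\to0$. We
can also fix $R_0$ and $c_0\in(0,1]$ so that $B(y^*,2)\subset D$ and so that
$\sJ(z)$ lies in $D_0=D\setminus B(y^*,c_0)$. Note that
$\partial D\subset D_0$. All estimates below are uniform in the sense of the
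theorem.

\emph{Step 1: one attempt rarely succeeds.} Define
\[
\phi(y)=\Pbb_y(\tau<\zeta),\qquad\bar\phi=\sup_{D_0}\phi,\qquad
\tilde\omega(h)=\sup_{y\in D}
\Pbb_y\bigl(Y_u\in A\text{ for some }u\in[h,\zeta)\bigr).
\]
By Lemma~\ref{lem:late} and Lemma~\ref{lem:local}(a),(b), for all $T,h>0$ and
small $\eta$,
\[
\tilde\omega(h)\le Ce^{-cT}+Ce^{CT}\eta^{1/2}/h,\qquad
\bar\phi\le Ch+\tilde\omega(h).
\]
Thus $\tilde\omega(h)\to0$ for each fixed $h$, and $\bar\phi\to0$.

\emph{Step 2: cycles.} Let $\chi$ be the first return to $D$ after $\zeta$. It
is finite by ergodicity. A \emph{cycle} is the piece of path up to $\chi$, and
it is \emph{successful} if it meets $A$. For $y\in D$, put
\[
\Pi(y,\cdot)=\Pbb_y(Y_\chi\in\cdot),\qquad\ell(y)=\E_y[\chi].
\]
Lemma~\ref{lem:local}(b) gives $c\le\E_y[\zeta]\le C$ on $D$. Together with
Lemma~\ref{lem:local}(d), this yields
\begin{equation}\label{eq:doeblin}
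\Pi(y,\cdot)\le C\,\Pi(\tilde y,\cdot),\qquad
\ell(y)\le C\ell(\tilde y),\qquad y,\tilde y\in D .
\end{equation}
By Doeblin's argument, $\Pi$ is uniformly ergodic, with an invariant law $\nu$
on $\partial D$, and
$\osc_D\Pi f\le(1-C^{-1})\osc_{\partial D}f$ for bounded $f$.

A cycle spends at most time $\zeta$ in $D$. So the law of large numbers gives
$0<\varpi(D)\le C/\nu(\ell)$. Hence $\nu(\ell)<\infty$, and
$\sup_D\ell\le C\nu(\ell)$ by \eqref{eq:doeblin}. The number of successful
cycles per unit time converges almost surely to
\[
\mathfrak r=\nu(\phi)/\nu(\ell).
\]

\emph{Step 3: the mean hitting time is $1/\mathfrak r$.} Let $f(y)=\E_y[\tau]$.
By Lemma~\ref{lem:local}(c), $\phi\ge c|A|$ on $D$, so $f$ is bounded on $D$.
The function $g=\ell+\Pi f$ is the mean time of the first visit to $A$ after
$\zeta$. The strong Markov property at $\tau$ gives
\begin{equation}\label{eq:renewal}
g(y)-f(y)=\E_y\bigl[g(Y_\tau);\ \tau<\zeta\bigr],\qquad y\in D .
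\end{equation}
Write $\|g\|=\sup_Dg$. Since $\nu(g-f)=\nu(\ell)$, integration against $\nu$
gives
\begin{equation}\label{eq:between}
\inf_Dg\le\frac1{\mathfrak r}\le\|g\|,\qquad
\nu(\ell)\le\bar\phi\,\|g\| .
\end{equation}
By \eqref{eq:renewal}, $0\le g-f\le\bar\phi\,\|g\|$ on $D_0$. Therefore
\[
\osc_Dg\le\sup_D\ell+\osc_D\Pi f
\le C\bar\phi\,\|g\|+(1-C^{-1})\bigl(\osc_Dg+\bar\phi\,\|g\|\bigr).
\]
It follows that $\osc_Dg\le C'\bar\phi\,\|g\|$. With \eqref{eq:between}, we
obtain
\begin{equation}\label{eq:mean}
f=\frac{1+O(\bar\phi)}{\mathfrak r}\qquad\text{on }D_0 .
\end{equation}

\emph{Step 4: $\mathfrak r$ is a short-time hitting rate.} Let
$P(t)=\Pbb_\varpi(\tau<t)$. For small $t$ and any $h>0$, we claim that
\begin{equation}\label{eq:rate}
\frac{(1-\tilde\omega(h))P(t)}{t+h}\le\mathfrak r\le\frac{P(t)}{t(1-Ct)} .
\end{equation}
For the lower bound, consider the windows $[i(t+h),i(t+h)+t]$. Call a window
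good if $A$ is visited in it, and if no visit that comes $h$ or more after the
first one precedes the next exit from $B(0,R_1)$. A window is good with
probability at least $(1-\tilde\omega(h))P(t)$. The first visits of distinct
good windows belong to distinct successful cycles. Birkhoff's theorem gives the
lower bound.

For the upper bound, suppose that $k+1$ cycles meet $A$ during $[0,t]$. After
$\tau$, the path must then make $k$ crossings from $D$ to $\partial B(0,R_1)$,
each of duration at most $t$. By Lemma~\ref{lem:local}(b), this has probability
at most $P(t)(Ct)^k$. Sum over $k\ge0$ and apply Birkhoff's theorem again.

\emph{Step 5: comparison with the Kolmogorov chain.} Fix a small $t$, and let
$\eta\le t^{1/3}$. Let $G$ be the event that the path stays in
$B(y^*,2t^{1/3})$ during $[0,t]$. On $\{\tau<t\}\setminus G$, the path is
outside this ball at some time after its first visit to $A$, or at some time
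before its last visit in $[0,t]$.

By the strong Markov property and Lemma~\ref{lem:local}(b), the first
possibility has probability at most $Ct^{1/3}P(t)$. Time reversal turns the
second possibility into the first one for the target $\Theta A$, and it also
gives $\Pbb_\varpi(\tau_{\Theta A}<t)=P(t)$. Hence
\[
\Pbb_\varpi(\tau<t,\ G)=\bigl(1+O(t^{1/3})\bigr)P(t).
\]
The same argument gives
$\int\Qbb_y(\tau<t,\ G)\,dy=(1+O(t^{1/3}))\Lambda_A(t)$. On $G$,
Lemma~\ref{lem:local}(a) shows that the density of $\Pbb_\varpi$ with respect
to $\int\Qbb_y\,dy$ is $\varpi(y^*)(1+O(t^{1/3}))$. Thus
\[
P(t)=\bigl(1+O(t^{1/3})\bigr)\,\varpi(y^*)\Lambda_A(t).
\]
Take $h=t^2$ in \eqref{eq:sandwich} and \eqref{eq:rate}. Both $\omega_A(h)$ and
$\tilde\omega(h)$ tend to zero with $\eta$, so
\[
\limsup_{\eta\to0}
\Bigl|\frac{\mathfrak r}{\varpi(y^*)\cp(A)}-1\Bigr|\le Ct^{1/3}.
\]
Let $t\to0$. Since $\varpi(y^*)\cp(A)=\pi_\eps(x)\cp_\eps(S)$, the theorem
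follows from \eqref{eq:mean}.
\end{proof}

\subsection{Proof of the Main Theorem}\label{sec:proof-main}

Let $U_*=\min\{U(m),U(s)\}$ and
$T^{\rm cap}_\eps(S)=1/(\pi_\eps(x_s)\cp_\eps(S))$. Laplace's method gives
$\mathcal Z_\eps\asymp\eps^{nd/2}e^{-U_*/\eps}$. Also
$\det D\sJ\asymp\eps^{-nd/2}$ and $U(\sigma)-U(m)=\Delta+U(s)-U_*$. Hence
\begin{equation}\label{eq:ratio}
T_\eps^{\rm cap}(S)\asymp\frac{e^{(U(s)-U_*)/\eps}}{\cp(\sJ S)},\qquad
\frac{\TEK}{T_\eps^{\rm cap}(S)}\asymp e^{\Delta/\eps}\cp(\sJ S).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S\subset B(x_s,(1+L^{-1})\eps)$ be non-empty and open. To reach $S$ from
$x_m$, the path must cross $\partial B(x_s,\sqrt\eps)$. The strong Markov
property and Theorem~\ref{thm:capture} give, uniformly in $S$,
\begin{equation}\label{eq:split}
\E_{x_m}[\tau_S]=\E_{x_m}\bigl[\tau_{B(x_s,\sqrt\eps)}\bigr]
+[1+o(1)]\,T_\eps^{\rm cap}(S).
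\end{equation}
First let $S$ be the ball in Proposition~\ref{prop:EK}. By
Theorem~\ref{thm:ball}, $\cp(\sJ S)$ is at least a power of $\eps$. So
$T_\eps^{\rm cap}(S)=o(\TEK)$ by \eqref{eq:ratio}. Hence the first term on the
right of \eqref{eq:split} is $[1+o(1)]\TEK$. Inserting this into
\eqref{eq:split} for general $S$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:critical}]
By Theorem~\ref{thm:main} and \eqref{eq:ratio}, non-empty open sets
$S_\eps\subset B(x_s,\eps)$ obey the law if and only if
\begin{equation}\label{eq:criterion}
e^{\Delta/\eps}\cp(\sJ S_\eps)\to\infty .
\end{equation}
For the ball of radius $M\rho_c(\eps)$, Theorem~\ref{thm:ball} shows that this
quantity eventually lies between $cM^q$ and $CM^q$, with $c,C$ independent of
$M$. For $d=2$ we use here that $\log(\eps/\rho_c^2)\asymp1/\eps$. Capacity is
monotone, so (i) follows.

For (ii), note that $|\sJ S_\eps|\asymp\eps^{-nd/2}|S_\eps|$. By
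\eqref{eq:occupation}, the quantity in \eqref{eq:criterion} is at least
$c(|S_\eps|/v_c(\eps))^{1-2/N}$. Conversely, take
$S_\eps=\sJ^{-1}\mathsf D_\lambda B(0,1)$, with $\lambda$ chosen so that
$|S_\eps|=Mv_c(\eps)$. Then $\lambda$ is exponentially small, so
$S_\eps\subset B(x_s,\eps)$ for small $\eps$. By the scaling in
Lemma~\ref{lem:basic}, the quantity in \eqref{eq:criterion} stays bounded.
\end{proof}

\subsection{Comparison with the Underdamped Diffusion}\label{sec:proof-reversal}

In the third-order diffusion the pair $(\theta,p)$ has differentiable paths. It
therefore sweeps out less volume at small scales than it does in the
underdamped diffusion. The next proof quantifies this.

\begin{proof}[Proof of Theorem~\ref{thm:reversal}]
Put $\rho=e^{-a/\eps}$. For $n=2$ the target is $B(x_s,\rho)$.
Theorems~\ref{thm:main} and~\ref{thm:ball}, with \eqref{eq:ratio}, show that
$T^{(2)}_\eps$ is at least $1+o(1)$ times the underdamped Eyring--Kramers time,
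and that
\begin{equation}\label{eq:under}
\eps\log T^{(2)}_\eps\to U(s)-U_*+\max\{\Delta,\;q_{2,d}\,a\}.
\end{equation}
From now on $n=3$, and $\tau$ is the hitting time of
$\mathcal C=\{|(\theta-s,p)|<\rho\}$.

\emph{Step 1: proof of \textup{(i)}.} Let $\eta=\rho/(2\gamma\varsigma)$ and
$\lambda=c_1\sqrt\eps$. Let $e_1$ be the first basis vector of $\R^d$, and set
\[
A=\{|y_1|<\eta,\ |y_2|<\eta,\ |y_3-\lambda e_1|<\lambda/2\}.
\]
For a small constant $c_1$ and small $\eps$, we have
$\sJ^{-1}A\subset\mathcal C\cap B(x_s,\eps)$. From a point of $\overline A$,
the variable $e_1\cdot X_2(u)$ is Gaussian with mean at least
$\lambda u/2-\eta$ and variance $u^3/3$. For $u\ge8\eta/\lambda$, this gives
\[
\Qbb_y(X(u)\in A)\le C\eta\,u^{-3/2}e^{-c\lambda^2/u}.
\]
So the mean time spent in $A$ is at most $C\eta/\lambda$. By
\eqref{eq:occupation}, $\cp(A)\ge c\,\eta^{2d-1}\lambda^{d+1}$. If
$(2d-1)a<\Delta$, then \eqref{eq:criterion} holds for $\sJ^{-1}A$. Hence
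$T^{(3)}_\eps\le[1+o(1)]\TEK$, and (i) follows.

\emph{Step 2: reduction of \textup{(ii)}.} Let $\hat\pi$ be $\pi_\eps$
conditioned on $B(x_m,\sqrt\eps)$. This ball has mass at least
$c\,\eps^{3d/2}e^{-U(m)/\eps}/\mathcal Z_\eps$. Lemma~\ref{lem:local}(a),(c),
applied at the critical point $m$, gives
$T_\eps^{(3)}\ge c\,\E_{\hat\pi}[\tau]$. In view of \eqref{eq:under} and
$q_{2,d}<2d-1$, it suffices to prove
\begin{equation}\label{eq:goal}
\liminf_{\eps\downarrow0}\eps\log\E_{\hat\pi}[\tau]
\ge(2d-1)a+\max\{U(s)-U(m),\,0\}.
\end{equation}
Choose a smooth function $\psi(\theta,p)\in[0,1]$ that equals $1$ on
$\mathcal C$, vanishes where $|(\theta-s,p)|\ge2\rho$, and has gradient at most
$C/\rho$. Along a path, $\psi$ is continuously differentiable in time. Its
derivative $\dot\psi$ vanishes off the support of $\psi$ and satisfies
$|\dot\psi|\le C(\rho+|r|)/\rho$.

\emph{Step 3: the first term of the maximum.} If $\psi(Z_0)=0$ and $\tau\le t$,
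then $\int_0^t|\dot\psi|\,du\ge1$. Moreover,
$\int|\dot\psi|\,\pi_\eps\,dz\le
C\rho^{2d-1}\eps^{(d+1)/2}e^{-U(s)/\eps}/\mathcal Z_\eps$. By stationarity,
\[
\Pbb_{\hat\pi}(\tau\le t)\le
Ct\,(\rho/\sqrt\eps)^{2d-1}e^{(U(m)-U(s))/\eps}.
\]
Choose $t$ so that the right side equals $1/2$. Then
$\E_{\hat\pi}[\tau]\ge t/2$, which is the required bound.

\emph{Step 4: the second term of the maximum.} Fix $E>U(m)+(2d-1)a$. Let
$W=\{H<E\}$, with exit time $\zeta_W$. A direct computation gives
$\calL e^{H/\eps}=\gamma d\,e^{H/\eps}$. Dynkin's formula and stationarity
therefore yield
\[
e^{E/\eps}\,\Pbb_{\pi_\eps}(Z_0\in W,\ \zeta_W\le t)
\le(1+\gamma d\,t)\,|W|/\mathcal Z_\eps .
\]
Consequently $\Pbb_{\hat\pi}(\zeta_W\le\rho^{-(2d-1)})\to0$.

Let $F$ be the event that the path stays in $W$ during $[0,2\eps]$ and visits
$\mathcal C$ during $[\eps,2\eps]$. On $F$ we have
$\psi(Z_\eps)+\int_\eps^{2\eps}|\dot\psi|\,du\ge1$, and
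$|\dot\psi|\le C/\rho$ on $W$. The same holds for the path $\sJ^{-1}X$, whose
density at these times is at most $\eps^{-C}$. The support of $\psi$ meets $W$
in a set of volume $O(\rho^{2d})$. So $F$ has probability at most
$\eps^{-C}\rho^{2d-1}$ for $\sJ^{-1}X$, from any starting point.

On $\sJ W$, the drift by which $Y$ differs from $X$ is $O(\eps^{-1/2})$; see
\eqref{eq:Y}. Hence the Girsanov density at time $2\eps\wedge\zeta_W$ has
moments of every order that are bounded in $\eps$. For $\delta\in(0,1/2)$,
H\"older's inequality gives
\[
\sup_{z\in W}\Pbb_z(F)\le C_\delta\,\eps^{-C}\rho^{(2d-1)(1-\delta)} .
\]
The momentum is bounded on $W$, so a path started near $x_m$ cannot reach
$\mathcal C$ by time $\eps$ while staying in $W$. A union bound over time steps
of length $\eps$ now shows that
$\Pbb_{\hat\pi}(\tau\le\rho^{-(2d-1)(1-2\delta)})\to0$. Letting $\delta\to0$
completes the proof of \eqref{eq:goal}.
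\end{proof}

\section{An Explicit Illustration}\label{sec:example}

Take the example of \cite[Section~5]{WZ26}, in which $n=3$, $d=1$,
$U(\theta)=(\theta^2-1)^2/4$ and $L=\gamma=1$. Then $\Delta=1/4$,
$\varsigma^2=2\eps$ and $\pi_\eps(x_s)\sim2^{-1/2}(2\pi\eps)^{-3/2}$. Also
$\mu_3\approx0.7549$ and $C_3\approx2.2145$. Uniformly in $0<\rho\le\eps$,
\[
\E_{x_m}\bigl[\tau_{B(x_s,\rho)}\bigr]\sim
\frac{\sqrt2\,\pi}{\mu_3}\,e^{1/(4\eps)}
+\frac{\sqrt2\,(2\pi)^{3/2}}{2^{2/3}C_3}
\Bigl(\frac{\sqrt\eps}\rho\Bigr)^{5/3}.
\]
The two constants are approximately $5.886$ and $6.336$. The critical radius is
$\sqrt\eps\,e^{-3/(20\eps)}$, whereas for the underdamped diffusion it is
$\sqrt\eps\,e^{-3/(8\eps)}$. On the common target of
Theorem~\ref{thm:reversal}, the third-order diffusion is faster for $a<1/4$ and
exponentially slower for $a>1/4$.

\section{Conclusion}\label{sec:conclusion}

Under the assumptions of \cite{WZ26}, the mean time to reach an open subset of
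$B(x_s,\eps)$ is asymptotically the sum of a crossing time and a capture time.
The Eyring--Kramers law holds exactly when the capacity criterion
\eqref{eq:criterion} does. For balls and for sets of prescribed volume, this
gives explicit exponentially small thresholds. The extra variable in the
third-order diffusion speeds up the crossing by a constant factor, but slows
down the search for a fine position--momentum target by a power of its radius.

We have not treated the borderline case $(2d-1)a=\Delta$ of
Theorem~\ref{thm:reversal}, or targets that constrain the position alone. For
$n\ge4$ we have computed only the capture term.

\appendix

\section{Local Comparison and Harnack Estimates}\label{app:local}

Harnack inequalities for operators of this type go back to Bony \cite{Bon69},
and a version uniform in $\eps$ is proved in \cite[Appendix~D]{WZ26}. We give a
direct proof of the form needed here. The absorption argument in Step~4 is a
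standard device of regularity theory \cite{GG82}.

\begin{proof}[Proof of Lemma~\ref{lem:local}]
\emph{Step 1: the equation for $Y$.} By \eqref{eq:jet}, the function
$\calL\sj_n+\gamma\sj_n$ depends only on $z_1,\dots,z_{n-1}$. So it equals
$\mathsf g(\sj_1,\dots,\sj_{n-1})$ for a smooth map $\mathsf g$ that does not
depend on $\eps$. Since $x_s$ is an equilibrium, $\mathsf g(0)=0$. Writing
$Y^1,\dots,Y^n$ for the blocks of $Y$, we obtain
\begin{equation}\label{eq:Y}
\begin{gathered}
dY^k=Y^{k+1}dt\quad(k<n),\qquad
dY^n=\bigl(-\gamma Y^n+\mathsf g_\eps(Y')\bigr)dt+dB_t,\\
\mathsf g_\eps(y')=\frac{\mathsf g(\kappa_n\varsigma y')}{\kappa_n\varsigma}.
\end{gathered}
\end{equation}
The maps $\mathsf g_\eps$ are bounded in $C^1$ on bounded sets, uniformly in
$\eps\le\eps_0$. Likewise $\nabla\log\varpi$ is uniformly bounded on bounded
sets, because $\nabla H(x_s)=0$ and $\varsigma^2\asymp\eps$.

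\emph{Step 2: the Girsanov density.} The drift of $Y^n$ is $\nabla_n\Phi$, where
$\Phi(y)=-\gamma|y_n|^2/2+\mathsf g_\eps(y')\cdot y_n$. Let $\mathcal K$ be the
generator of the Kolmogorov chain. Girsanov's theorem and It\^o's formula give,
up to the exit from any ball,
\[
\log\frac{d\Pbb_y}{d\Qbb_y}
=\Phi(Y_t)-\Phi(Y_0)
-\int_0^t\Bigl(\mathcal K\Phi+\frac12|\nabla_n\Phi|^2\Bigr)(Y_u)\,du .
\]
This proves (a) for any fixed $R_1$.

Neither process explodes, so all transition probabilities of $Y$ are equivalent
to Lebesgue measure. By Doob's theorem \cite[Theorem~4.2.1]{DPZ96}, a Markov
process with mutually equivalent transition probabilities is mixing under its
invariant law. Since the law of $Y_1$ is absolutely continuous, time averages
converge almost surely from every starting point.

\emph{Step 3: proof of \textup{(b)} and \textup{(c)}.} The drifts of $Y$ and $X$
are uniformly bounded on $B(0,R_1+1)$. Doob's inequality therefore gives the
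displacement bound. If $|B_1|$ exceeds a fixed constant, then $\zeta\le1$. The
Markov property gives the exponential tail of $\zeta$.

The Gaussian density of $X(1)$ is bounded below when both endpoints lie in
$B(0,R_0+1)$. The corresponding bridge is the sum of a linear function of the
endpoints and a continuous Gaussian process whose law does not depend on them.
Choose $R_1$ so large that all these bridges stay in $B(0,R_1)$ with
probability at least $1/2$. Then (c) holds for $X$, and by (a) it holds for
$Y$.

\emph{Step 4: proof of \textup{(d)}.} For a Borel set $F$, let
$w(y)=\Pbb_y(Y_\zeta\in F)$ and $I=\int_{B(0,R_0+1)}w$. By (c),
$I\le Cw(\tilde y)$ for every $\tilde y\in D$. It remains to show that
$\sup_Dw\le CI$.

Let $r_i=R_0+1-2^{-i}$ and $M_i=\sup_{|y|\le r_i}w(y)\le1$. Put $t_i=c_24^{-i}$.
By (b), we can fix $c_2\in(0,1]$ so that a path started in $\{|y|\le r_i\}$
leaves $B(0,r_{i+1})$ by time $t_i$ with probability at most $2^{-N-1}$. By
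(a), the process killed on leaving this ball has density at most $Ct_i^{-N/2}$
at time $t_i$. Apply the strong Markov property at the earlier of $t_i$ and the
exit time. This gives
\[
M_i\le C\,2^{iN}I+2^{-N-1}M_{i+1}.
\]
Iterating, and using $M_i\le1$, we obtain
$\sup_Dw=M_0\le CI\sum_{i\ge0}2^{-i}$.
\end{proof}

\end{document}
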